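# Sharp Thresholds for the Size of the Feedback Particle Filter Gain on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large, in mean square, the gain of a feedback particle filter (FPF) must be in two nonlinear problems on matrix Lie groups.

In the first, a static state on a compact connected group has a smooth positive prior and is observed through a smooth embedding. A connectivity constant $\kappa$ of the embedding decides the outcome. If $\kappa<2$, the FPF gain equals the Kalman gain, of size $1/t$, up to a root-mean-square error $O(t^{-3/2})$. If $\kappa>2$, every exact gain grows exponentially, and we identify the smallest possible rate. For the standard sensor on $SO(2)$, this happens once the two noise variances differ by a factor greater than two.

The second problem is landmark-based pose estimation on $SE(d)$, with a Gaussian position prior and noise in both rotation and translation. The gain is admissible while an explicit ratio $\kappa_t$ is below two. When $\kappa_t>2$, the least mean-square gain that solves the gain equation to accuracy $\epsilon$ is $\epsilon^{-(\kappa_t-2)+o(1)}$, so no exact gain is admissible. This law is proved up to an explicit time horizon, under a nondegeneracy condition on the landmarks.

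## I. INTRODUCTION

The feedback particle filter replaces importance weights by a feedback law that moves the particles. Zhang, Taghvaei and Mehta [1] formulated it on matrix Lie groups, with attitude estimation and robot localization in view. Two of their results suggest that its gain behaves much like a Kalman gain:

1. For a concentrated Gaussian distribution, the gain equals the Kalman gain to first order [1, Prop. 2].
2. Under a spectral gap assumption, the gain is *admissible*: it has a finite second moment, and the associated control has a finite mean [1, Thm. 2]. The assumption is asserted on $SE(3)$ for densities with Gaussian tails [1, Remark 3].

This paper finds the limits of both statements for true filtering posteriors.

### A. Problem Statement

**Model I.** The group $G$ is compact, connected and of positive dimension. The state $X_t\equiv X$ has a smooth positive density $\rho_0$, and

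$$dZ_t=h(X)\,dt+dW_t,\tag{1}$$

where $h:G\to\mathbb R^m$ is a smooth embedding. A general noise covariance is absorbed into $h$, so here $\sigma_W=1$.

**Model II.** The state is a pose $X_t=(R_t,p_t)\in G=SE(d)$, $d\ge2$. Known landmarks $\ell_1,\dots,\ell_n$ are measured in the body frame:

$$
\begin{aligned}
dR_t&=R_t\Omega_t\,dt+\sigma_R R_t\circ dB_t,\qquad dp_t=R_t(v_t\,dt+\sigma_p\,dB_t'),\\
dZ^i_t&=R_t^T(\ell_i-p_t)\,dt+\sigma_W\,dW^i_t,\qquad i=1,\dots,n.
\end{aligned}\tag{2}
$$

The velocities $\Omega_t,v_t$ are deterministic and continuous, and $\sigma_R,\sigma_p,\sigma_W>0$. The density of $R_0$ is bounded above and away from zero. The position $p_0$ is Gaussian, and its covariance $\Sigma$ has eigenvalues $s_1\ge\dots\ge s_d>0$. The stacked observation function is denoted by $h$.

All noises are standard Wiener processes, with $B$ taking values in $so(d)$. The noises and the initial variables are mutually independent. The posterior of $X_t$ given $\mathcal Z_t=\sigma(Z_\tau:\tau\le t)$ is denoted by $\pi_t$.

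The problem is to find the least mean-square size of a gain that reproduces the update of $\pi_t$, exactly or approximately.

### B. Literature Review

Bounds on the gain are usually derived from a Poincaré inequality for the posterior [2]. Laugesen, Mehta, Meyn and Raginsky [3] prove one for a static Euclidean state and a bounded sensor. Their constant depends on the observations and deteriorates exponentially in time. Pathiraja, Reich and Stannat [4] give sufficient conditions for some dynamic models. The survey [5, Remark 3.4] records the general case as open. For a recent use of the FPF in pose estimation, see [6].

It is known that moving mass across a region of low density requires large velocities. For prescribed annealing paths, this was observed by Máté and Fleuret [7] and quantified in [8], [9]. Our lower bounds use that mechanism. In filtering, the barrier is created by random data, so its depth must be weighed against its probability.

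The use of mountain-pass heights to bound spectral gaps follows Holley, Kusuoka and Stroock [10]. The constant $\kappa$ below is the square of a linear connectivity constant from metric geometry. The case $\kappa=1$ corresponds to the condition on balls in Banchoff's spherical two-piece property [11].

### C. Overview of the Paper

- **The range of the constant gain approximation.** In Model I, the approximation holds in mean square when $\kappa<2$ and fails exponentially when $\kappa>2$. Both cases occur for the sensors of [1], depending only on the noise covariance.

- **The price of accuracy on $SE(d)$.** In Model II, we bound from both sides the least mean-square size of a gain with a given residual. The exponents match when $\kappa_t>2$, the landmarks are nondegenerate and $t$ is below an explicit horizon. No finite-dimensional formula for the filter is used.

- **Bounds for every choice of gain.** The lower bounds do not require the gain to be a gradient. The bound on $SE(d)$ also covers approximate gains, however they are computed from the observations.

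### D. Organization of the Paper

Sec. II defines exact and approximate gains and states an averaged Poincaré inequality. Models I and II are treated in Secs. III and IV. All proofs are in the Appendices.

## II. MATHEMATICAL PRELIMINARIES

### A. Exact and Approximate Gains

The group carries a left-invariant metric. On $SE(d)$ we use the standard product metric of $SO(d)\times\mathbb R^d$. For a function or vector field $F$ that also depends on the observations up to time $t$, write

$$\|F\|_a=\big(\mathsf E\,\pi_t(|F|^a)\big)^{1/a}.$$

Covariance under $\pi_t$ is written $\mathrm{Cov}_t$. Large and small positive constants are denoted by $C$ and $c_0$, and may change from line to line.

**Definition 1.** A *gain* at time $t$ is a $\mathcal Z_t$-measurable family $\mathsf K=(\mathsf K_j)$ of vector fields, one for each observation coordinate, with $\|\mathsf K\|_1<\infty$. Its *residual* is

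$$\operatorname{res}(\mathsf K)=\sup_f\ \mathsf E\,\big|\pi_t(\mathsf K\cdot f)-\sigma_W^{-2}\,\mathrm{Cov}_t(h,f)\big|.$$

Here $\mathsf K_j\cdot f$ is the derivative of $f$ along $\mathsf K_j$, and $f$ ranges over bounded smooth functions with $|\nabla f|\le1$. The gain is *exact* if its residual is zero.

By a cutoff argument, it suffices to test exactness on $C_c^\infty(G)$. Any exact filter of the form considered in [1] has an exact gain at almost every time. To see this, compare the covariations with $Z$ in the forward equation [1, Prop. 1] and in the Kushner–Stratonovich equation.

The *FPF gain* is the exact gain whose columns lie almost surely in the $L^2(\pi_t)$-closure of $\{\nabla f:f\in C_c^\infty(G)\}$. This is the Poisson equation of [1], stated for the gradient alone. By orthogonal projection, the FPF gain is unique and minimizes $\pi_t(|\mathsf K|^2)$ among exact gains.

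In both models $h(X_t)$ has all moments. Therefore $\|\mathsf K\|_2<\infty$ also makes the control $-\frac12\sum_j\mathsf K_j(h_j+\pi_t(h_j))$ integrable, and is equivalent to admissibility in the sense of [1, Def. 1].

### B. An Averaged Poincaré Inequality

Let $\mathcal M$ be either a Euclidean space, or a compact connected $G$ with distances multiplied by a sufficiently large factor. Let $\nu(dz)$ be a $\sigma$-finite measure on a parameter space. Double integrals below are taken with respect to $dx\,\nu(dz)$.

**Lemma 1.** Let $J(z,x)\ge0$ be measurable, and let $\kappa\ge1$ and $A\ge0$. Suppose that, for every $z$ and every $M\ge1$:

- (a) $\sqrt J$ is $L$-Lipschitz in $x$;
- (b) $\{J\le M\}$ has diameter at most $L\sqrt M$;
- (c) any two points of $\{J\le M\}$ are joined by a path in $\{J\le\kappa M+A\}$.

Let $\kappa'>\kappa$, $b\ge1$, $c>\kappa'b$ and $\theta=(c-\kappa'b)/(c-b)$. For every measurable $F(z,x)$ that is bounded and smooth in $x$, there is $\bar F(z)$ such that

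$$\Big(\iint|F-\bar F|^be^{-J}\Big)^{1/b}\le Ce^{(A+C\sqrt A)/c}\Big(\iint e^{-\theta J}\Big)^{1/b-1/c}\Big(\iint|\nabla F|^ce^{-J}\Big)^{1/c}.$$

The constant $C$ does not depend on $F$, $A$, $\nu$ or the scale factor.

The choice $c=2$ is available precisely when $\kappa<2$. This is the source of both thresholds.

## III. THE GAIN ON COMPACT GROUPS

### A. The Threshold

Consider Model I. For $y\in\mathbb R^m$, let $U_y(x)=\frac12|y-h(x)|^2$. The posterior density is proportional to $\rho_0e^{-tU_y}$ with $y=Z_t/t$. For $x,x'\in G$, define the endpoint height and the pass height by

$$\underline U=\max\{U_y(x),U_y(x')\},\qquad \overline U=\inf_{\text{paths from }x\text{ to }x'}\ \max_{\text{path}}U_y.$$

Let $\kappa(h)$ be the least constant such that $\overline U\le\kappa(h)\,\underline U$ for all $y,x,x'$, and set

$$\Lambda(h)=\sup_{y,x,x'}\big(\overline U-2\underline U\big).$$

Since $h(G)$ is bounded,

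$$\overline U\le\tfrac32\underline U+C.\tag{3}$$

Thus $0\le\Lambda(h)<\infty$, and $\Lambda(h)>0$ exactly when $\kappa(h)>2$. Geometrically, this means that two points of $h(G)$ in some ball cannot be joined in $h(G)$ within the concentric ball $\sqrt2$ times as large.

Let $H(x)$ be the Jacobian of $h$ in a left-invariant orthonormal frame. Let $\mu_t$ be the almost surely unique minimizer of $U_{Z_t/t}$. The constant gain of [1, Prop. 2], with the asymptotic posterior covariance $(tH^TH)^{-1}$, is

$$\bar{\mathsf K}_t=\frac1t\,(H^TH)^{-1}H^T\Big|_{\mu_t}.$$

**Theorem 1.** Let $\mathsf K_t$ be the FPF gain in Model I.

1. If $\kappa(h)<2$, then $\|\mathsf K_t-\bar{\mathsf K}_t\|_2=O(t^{-3/2})$ as $t\to\infty$.
2. If $\kappa(h)>2$, then
$$\lim_{t\to\infty}\frac1t\log\|\mathsf K_t\|_2^2=\Lambda(h)>0.$$
Every other exact gain has at least as large a mean square.

In both cases the state is identifiable, and the distance from $\mu_t$ to $X$ is $O(t^{-1/2})$ in every moment. Concentration alone therefore does not justify the constant gain approximation in mean square.

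### B. Attitude Estimation

**Corollary 1.** Consider a static attitude with a smooth positive prior.

1. On $SO(2)$, observe $(\cos\theta,-\sin\theta)$, as in [1, Sec. VI-B], with independent noises of variances $1/\lambda_1\le1/\lambda_2$. Then
$$\kappa=\lambda_1/\lambda_2,\qquad\Lambda=\tfrac12(\lambda_1-2\lambda_2)_+.$$
2. On $SO(3)$, observe $(-R^Tr^g,R^Tr^b)$ for nonparallel unit vectors $r^g,r^b$, as in [1, Sec. IV]. Then $\kappa$ is at most the condition number of the noise covariance. In particular, $\kappa=1$ for isotropic noise.
3. In part 2, suppose that $r^g\perp r^b$ and that the two sensors have independent noises with inverse covariance $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, where $\lambda_1\ge\lambda_2\ge\lambda_3$. Then
$$\Lambda\ge\tfrac12(\lambda_1-2\lambda_2-\lambda_3).$$

## IV. THE GAIN FOR POSE ESTIMATION

### A. Accuracy and Admissibility

Consider Model II. Define

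$$\gamma=\frac{\sigma_p\sigma_W}{\sqrt n},\qquad\gamma_t=\gamma\coth\frac{\sigma_p^2t}{\gamma},\qquad\kappa_t=\frac{s_1+\gamma_t}{s_2+\gamma_t}.$$

The number $\gamma_t$ is the variance, per coordinate, of a Kalman filter that knows the attitude and starts from a flat position prior.

The lower bounds need the following condition. Its second part holds, for example, for $d+1$ affinely independent landmarks.

**Assumption 1.** One has $s_1>s_2$, and the landmarks do not all lie in one hyperplane orthogonal to the leading eigenvector of $\Sigma$.

Under this assumption, set

$$\bar s=\max\Big\{s_2,\ \frac{s_1\sigma_p^2t}{s_1+\sigma_p^2t}\Big\},\qquad\bar\kappa_t=\frac{s_1+\gamma_t}{\bar s+\gamma_t},\qquad T_0=\frac{s_1s_2}{\sigma_p^2(s_1-s_2)}.$$

Then $1<\bar\kappa_t\le\kappa_t$, and $\bar\kappa_t=\kappa_t$ for $t\le T_0$. The price of accuracy $\epsilon$ is

$$\mathcal E_t(\epsilon)=\inf\{\|\mathsf K\|_2^2:\operatorname{res}(\mathsf K)\le\epsilon\}.$$

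**Theorem 2.** Fix $t>0$ in Model II.

1. If $\kappa_t<2$, the FPF gain exists and is admissible.
2. If $\kappa_t\ge2$, then $\mathcal E_t(\epsilon)\le\epsilon^{-(\kappa_t-2)-o(1)}$ as $\epsilon\to0$.
3. If Assumption 1 holds and $\bar\kappa_t>2$, then $\mathcal E_t(\epsilon)\ge\epsilon^{-(\bar\kappa_t-2)+o(1)}$. In particular, every exact gain has infinite second moment.

Hence, under Assumption 1, for $t\le T_0$ with $\kappa_t>2$,

$$\mathcal E_t(\epsilon)=\epsilon^{-(\kappa_t-2)+o(1)}.$$

Solving $\kappa_t=2$ gives the following consequence.

**Corollary 2.** If $s_1-2s_2\le\gamma$, the FPF gain is admissible at every $t>0$. Otherwise it is admissible for $0<t<T^*$, where

$$T^*=\frac{\gamma}{\sigma_p^2}\operatorname{artanh}\frac{\gamma}{s_1-2s_2}.$$

If Assumption 1 holds and $T^*<T_0$, then for every $T>T^*$ no gain and control are both admissible and exact on $[0,T]$.

*Example.* On $SE(3)$, take $\Sigma=\operatorname{diag}(9,1,1)$, four noncoplanar landmarks, $\sigma_W=2$ and $\sigma_p=0.1$. Then $T^*\approx0.143$ and $T_0=112.5$, for every $\sigma_R>0$. At $t=1$ the price of accuracy is about $\epsilon^{-3}$.

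### B. The Two Estimates

Choose coordinates in which $p_0$ is centered and $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. Let $f=\chi(p^1)$, where $\chi$ is smooth, $|\chi|\le1$, $|\chi'|\le1$, and $\chi=\pm1$ on $\pm[2,\infty)$. The gradient of $f$ is supported in the slab $S=\{|p^1|\le2\}$.

Under Assumption 1, some difference $\ell$ of two landmarks has $\ell^1\ne0$. The function

$$g(R)=\ell\cdot Re_1/\ell^1$$

is bounded and is a linear combination of the coordinates of $h$.

**Proposition 1.** Let Assumption 1 hold, and fix $t>0$ and $\eta>0$. For every sufficiently large $M$ there is an event $E\in\mathcal Z_t$ with $\mathsf P(E)\ge e^{-(1+\eta)M}$ on which

$$\mathrm{Cov}_t(g,f)\ge e^{-\eta M},\qquad\pi_t(S)\le e^{-(\bar\kappa_t-1-\eta)M}.$$

The event describes observations that indicate a large range to the landmarks. The prior then favors the two ends of its major axis. The observations can shift weight between these two ends, but there is very little probability in the slab between them.

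**Proposition 2.** Fix $t>0$ and $c>\max\{\kappa_t,3/2\}$. There are $b>1$ and $C<\infty$ with the following property. For every finite sum $F=\sum_l1_{E_l}f_l$, with $E_l\in\mathcal Z_t$ and $f_l\in C_c^\infty(G)$, there is a $\mathcal Z_t$-measurable $\bar F$ such that

$$\|F-\bar F\|_b\le C\|\nabla F\|_c.\tag{4}$$

**Remark 1.** Under Assumption 1, the spectral gap assumption of [1] fails at every $t>0$ for every deterministic constant. On $E$, the variance of $f$ is at least $c_0e^{-2\eta M}$, whereas $\pi_t(|\nabla f|^2)\le\pi_t(S)$. Yet $\pi_t(e^{c_0|p|^2})<\infty$ almost surely. Thus Gaussian tails supply neither such a constant nor, by Theorem 2, admissibility.

**Remark 2.** The lower bounds are mean-square statements and are driven by rare observations. They do not exclude a pathwise construction of the filter, or good behavior on typical data. The upper bounds concern the gain at the true posterior and do not assert well-posedness of the mean-field equation. The borderline cases $\kappa(h)=2$ and $t=T^*$ are not decided, and the two exponents in Theorem 2 differ for $t>T_0$.

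## APPENDIX A: PROOF OF LEMMA 1

Cover $\mathcal M$ by the open unit balls centered at a maximal $1$-separated set. Uniformly in the scale factor, volume growth is polynomial and balls of radius $3$ are bi-Lipschitz to Euclidean balls.

Fix $z$. Choose a ball of the cover that contains a minimizer of $J$, and let $F_0$ be the mean of $F$ on it. For an integer $M\ge1$, put $M'=\kappa M+A$. By (b), the number of balls meeting $\{J\le M'\}$ is polynomial in $M'$. By (a), $J\le M'+C\sqrt{M'}$ on the triple of each.

By (c), any ball meeting $\{J\le M\}$ is linked to the chosen ball by a chain of distinct balls of this kind, with consecutive balls intersecting. Two intersecting balls lie in the triple of either one. Apply the $L^c$ Poincaré inequality on the triples and sum along the chains. After absorbing polynomial factors,

$$\int_{\{J\le M\}}|F-F_0|^c\,dx\le Ce^{M'+C\sqrt{M'}}\int|\nabla F|^ce^{-J}dx.$$

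Multiply by $e^{-\kappa'(M-1)}$ and sum over $M$. Since $\kappa'>\kappa$,

$$\int|F-F_0|^ce^{-\kappa'J}dx\le Ce^{A+C\sqrt A}\int|\nabla F|^ce^{-J}dx.$$

At the cost of a factor $2^c$, replace $F_0$ by the mean $\bar F$ of $F$ for the weight $e^{-\kappa'J}$, which is measurable in $z$. Integrate in $z$ and apply Hölder's inequality, using $\kappa'b/c+\theta(1-b/c)=1$. ∎

## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 1

The logarithm of the posterior density has oscillation at most $C+Ct(1+|y|)$. Comparison with the Poincaré inequality for Haar measure shows that $\|\mathsf K_t\|_2<\infty$ for each $t$. Write $\mathsf K_t=\nabla\phi$, where $-\Delta_\rho\phi=h-\pi_t(h)$ and $\Delta_\rho$ is the Laplacian weighted by the posterior density.

Suppose that $\overline U\le\kappa_0\underline U+A_0$ for some $\kappa_0<2$ and $A_0\ge0$. Apply Lemma 1 with distances multiplied by $\sqrt t$ and with $J=tU_y$. Conditions (a) and (b) hold because $h$ is bi-Lipschitz. Condition (c) holds with any $\kappa>\kappa_0$ and $A=tA_0$.

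Let $\nu$ be the multiple of $dy$ for which $\iint e^{-J}=1$. Then $\iint e^{-\theta J}=\theta^{-m/2}$. The law of $(y,X)$ is comparable to $e^{-J}dx\,d\nu$, uniformly in $t$. Hence, for some $b>1$ and all large $t$,

$$\|F-\bar F\|_b\le Ct^{-1/2}e^{(tA_0+C\sqrt{tA_0})/2}\,\|\nabla F\|_2.\tag{5}$$

### 1) The case $\kappa(h)<2$

Here (5) holds with $A_0=0$. Let $V$ be the pseudoinverse of $H(\mu_t)H(\mu_t)^T$, and let $\Pi$ be the orthogonal projection onto the range of $H(\mu_t)$. Put $\phi^0=Vh/t$ and $e(x)=|y-h(x)|$.

The distance from $x$ to $\mu_t$ is at most $Ce(x)$. Also $e(X)=|W_t|/t$, so $\|e\|_a=O(t^{-1/2})$ for every $a$. Since $\nabla\phi^0=\bar{\mathsf K}_t$ at $\mu_t$,

$$\|\nabla\phi^0-\bar{\mathsf K}_t\|_2=O(t^{-3/2}).$$

Minimality of $\mu_t$ gives $\Pi(h(\mu_t)-y)=0$. Therefore

$$
\begin{aligned}
-\Delta_\rho\phi^0&=VH(x)H(x)^T(h(x)-y)+O(t^{-1})\\
&=\Pi\big(h(x)-h(\mu_t)\big)+O(e^2+t^{-1})\\
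&=h(x)-h(\mu_t)+r(x),\qquad |r|\le C(e^2+t^{-1}).
\end{aligned}
$$

Thus $\psi=\phi^0-\phi$ solves $-\Delta_\rho\psi=r-\pi_t(r)$. Testing with $\psi$ and using (5),

$$\|\nabla\psi\|_2^2\le2\|r\|_{b/(b-1)}\,\|\psi-\bar\psi\|_b\le Ct^{-3/2}\|\nabla\psi\|_2.$$

This proves part 1.

### 2) The upper bound on the growth rate

Take a convex combination of $\overline U\le2\underline U+\Lambda$ and (3). It shows that (5) holds with $\kappa_0=2-\eta/2$ and $A_0=\Lambda+C\eta$, for any $\eta\in(0,1)$. Testing the Poisson equation with $\phi$ gives $\|\nabla\phi\|_2^2\le C\|\phi-\bar\phi\|_b$. Hence $\limsup t^{-1}\log\|\mathsf K_t\|_2^2\le\Lambda+C\eta$. Let $\eta\to0$.

### 3) The lower bound on the growth rate

Let $0<\eta<\Lambda/12$. Choose $y_0,x,x'$ with $\overline U-2\underline U>\Lambda-\eta$, and put $u_-=\underline U$ and $u_+=\overline U-\eta$.

The points $x,x'$ lie in different components of the open set $\{U_{y_0}<\overline U\}$. Hence $\{U_{y_0}\le u_+\}$ is a disjoint union of compact sets $A\ni x$ and $A'\ni x'$. Let $N$ be the complement of this union. Choose a smooth $f$ equal to $1$ near $A$ and to $0$ near $A'$.

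Take $y$ so close to $y_0$ that $|U_y-U_{y_0}|\le\eta$ on $G$. For the measure $\mathsf m=\rho_0e^{-tU_y}dx$,

$$\mathsf m(A),\ \mathsf m(A')\ge c_0e^{-t(u_-+2\eta)},\qquad\mathsf m(N)\le e^{-t(u_+-\eta)}.$$

In particular, $\mathsf m(N)$ is negligible compared with both other masses.

Almost every point of $\mathbb R^m$ has a unique nearest point in a given compact set. So, for almost every such $y$, the function $U_y$ has unique minimizers $x_A$ on $A$ and $x_{A'}$ on $A'$. They are interior points, and the posterior conditioned on each set concentrates at its minimizer. Consequently, as $t\to\infty$ with $y$ fixed,

$$\mathrm{Cov}_t(h,f)=\pi_t(A)\pi_t(A')\big(h(x_A)-h(x_{A'})+o(1)\big).$$

The difference $h(x_A)-h(x_{A'})$ is nonzero because $h$ is injective.

Exactness and the Cauchy–Schwarz inequality give $|\mathrm{Cov}_t(h,f)|^2\le C\,\pi_t(|\mathsf K_t|^2)\,\pi_t(N)$. For some $c_y>0$ and all large $t$, it follows that

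$$\mathsf m(G)\,\pi_t(|\mathsf K_t|^2)\ge c_y\frac{\min\{\mathsf m(A),\mathsf m(A')\}^2}{\mathsf m(N)}\ge c_0c_y\,e^{t(\Lambda-7\eta)}.$$

The density of $Z_t/t$ at $y$ is $(t/2\pi)^{m/2}\mathsf m(G)$. Fatou's lemma now gives $\liminf t^{-1}\log\|\mathsf K_t\|_2^2\ge\Lambda-7\eta$. The statement about other exact gains follows from minimality of the FPF gain. ∎

### 4) Proof of Corollary 1

With isotropic noise, $U_y$ is a constant plus a sinusoid on $SO(2)$, so its sublevel sets are arcs. On $SO(3)$ it is a quadratic form in the unit quaternion. This form does not increase along the arc to the nearer of $\pm q_*$, where $q_*$ is a lowest eigenvector, and $\pm q_*$ represent the same rotation. In both cases $\kappa=1$.

Replacing $h$ by $Dh$, with $D$ invertible, multiplies $\kappa$ by at most the condition number of $D^TD$. This proves part 2, and the bound $\kappa\le\lambda_1/\lambda_2$ in part 1.

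In part 1, $2U_y$ is a constant plus a sinusoid plus $(\lambda_1-\lambda_2)\cos^2\theta$. Hence

$$2\overline U\le\min\{2\underline U\lambda_1/\lambda_2,\ 2\underline U+\lambda_1-\lambda_2\}.$$

Use the first bound when $2\underline U\le\lambda_2$ and the second otherwise. This gives $2\Lambda\le(\lambda_1-2\lambda_2)_+$. For $y=0$ and $\theta=\pm\pi/2$, one has $2\underline U=\lambda_2$ and $2\overline U=\lambda_1$, which gives both equalities.

In part 3, take $y=0$ and put $w=R^T(r^g\times r^b)$. Then $2U_0=\sum_i\lambda_i(1-w_i^2)$. This equals $\lambda_2+\lambda_3$ at $w=\pm e_1$. Every connecting path meets $w_1=0$, where the value is at least $\lambda_1+\lambda_3$. ∎

## APPENDIX C: PROOF OF PROPOSITION 1

### 1) Normalization

This step is also used in Appendix D. Let $\dot O=O\Omega$ with $O_0=I$. Replacing $R$, $v$ and $dZ^i$ by $RO^T$, $Ov$ and $O\,dZ^i$ reduces to $\Omega=0$. Rescale lengths so that $\sigma_W^2=n$. These changes preserve $\kappa_t$ and $\bar\kappa_t$, and alter norms and residuals by at most constant factors. The objects $f,g,S$ of Sec. IV-B are understood in these coordinates.

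Write $q=\sigma_p^2$, so that $\gamma=\sqrt q$. The process $Y=-n^{-1}\sum_iZ^i$ satisfies

$$dY=R^T(p-\bar\ell)\,d\tau+d\bar W,$$

where $\bar\ell$ is the centroid of the landmarks and $\bar W$ is a standard Wiener process. The observation channels orthogonal to $Y$ have bounded drift.

Also $p_\tau=\tilde p_\tau+\int_0^\tau Rv$, where $\tilde p=p_0+\sigma_p\int R\,dB'$ is independent of $R$. The coordinates of $\tilde p$ are independent centered Gaussian processes with covariances $\Gamma_{s_i}$, where

$$\Gamma_s(\tau,\tau')=s+q\min(\tau,\tau').$$

Regard $\Gamma_s$ as an operator on $L^2[0,t]$. The function $\varphi^0_\tau=\cosh(\sqrt q\,(t-\tau))/\cosh(\sqrt q\,t)$ satisfies $(I+\Gamma_0)\varphi^0=1$ and $\int\varphi^0=1/\gamma_t$. By the Cauchy–Schwarz inequality, $\gamma_t\langle1,\psi\rangle^2\le\langle\psi,(I+\Gamma_0)\psi\rangle$ for every $\psi$. Therefore

$$\langle\varphi^0,(I+\Gamma_s)\varphi^0\rangle=\frac{s+\gamma_t}{\gamma_t^2},\qquad I+\Gamma_{s_1}\le\kappa_t(I+\Gamma_{s_2}).\tag{6}$$

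### 2) A change of measure

For large $r$, put

$$\delta=r^{-6/5},\qquad\varphi=\varphi^0+r^{2/5}1_{[t-\delta,t]},\qquad M=\frac{r^2}2\langle\varphi,(I+\Gamma_{s_1})\varphi\rangle.$$

The short final pulse will control the attitude at time $t$. As $r\to\infty$, we have $\varphi\to\varphi^0$ in $L^2$. Thus $M\asymp r^2$, and by continuity $M$ takes all large values. Define

$$\xi=\exp\Big(r\int_0^t\varphi\,dY^1-M\Big),\qquad d\mathsf Q=\frac{\xi}{\mathsf E\xi}\,d\mathsf P.$$

Since $\xi$ is $\mathcal Z_t$-measurable, the posterior under $\mathsf Q$ is still $\pi_t$.

Let $u_\tau=R_\tau e_1$ and $\Xi=\int\varphi\,u\cdot\tilde p\,d\tau$. Then $\log\xi$ equals $r\Xi+r\int\varphi\,d\bar W^1-M$, plus a function of $R$ bounded by $Cr$. Given $R$, the variable $\Xi$ is centered Gaussian with variance $\langle\varphi,\Gamma_{s_1}\varphi\rangle-D$, where

$$D=\frac12\iint\varphi_\tau\varphi_{\tau'}\Gamma_{s_1}(\tau,\tau')|u_\tau-u_{\tau'}|^2+\sum_{i\ge2}(s_1-s_i)\langle\varphi,u^i\rangle^2.$$

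For each fixed $c>0$, it follows that

$$\mathsf E[\xi^c\mid R]=\exp\big((c^2-c)M-c^2r^2D/2+O(r)\big).\tag{7}$$

Put $\bar u=\int\varphi u/\int\varphi$ and $d_\pm=\int\varphi|u\mp e_1|^2=2(1\mp\bar u^1)\int\varphi$. The two terms of $D$ are comparable to $1-|\bar u|^2$ and $|\bar u|^2-(\bar u^1)^2$, respectively. Hence

$$D\asymp\min(d_+,d_-).\tag{8}$$

For small $\varepsilon$, the standard small-ball bound gives $\mathsf P(\sup_{\tau\le t}|u_\tau-e_1|\le\varepsilon)\ge e^{-C/\varepsilon^2}$. It follows from the Markov property on intervals of length $\varepsilon^2$ and the lower bound on the density of $R_0$. Taking $\varepsilon=r^{-1/2}$ in (7) and (8) yields $\mathsf E\xi=e^{O(r)}$.

We may assume $\eta<1$. Markov's inequality and (7) with $c=1\pm\eta$ now give

$$\mathsf Q(|\log\xi-M|>2\eta M)\le2e^{-\eta^2M+Cr}.\tag{9}$$

### 3) The two modes

Let $A_\pm=\{\pm p^1\ge2,\ \pm g\ge1/2\}$, and let $N$ be the complement of their union. We show that

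$$\mathsf Q(X_t\in N)\le e^{-c_0r^{6/5}}.\tag{10}$$

Choose $\varepsilon_0>0$ so that $|Re_1\mp e_1|\le2\varepsilon_0$ implies $\pm g(R)\ge1/2$. Consider the two events

$$\sup_{\tau\in[t-\delta,t]}|u_\tau-u_t|>\varepsilon_0,\qquad\min(d_+,d_-)>\varepsilon_0^2r^{-4/5}.$$

The first has $\mathsf P$-probability at most $Ce^{-c_0/\delta}$, because $u$ is a diffusion with bounded coefficients. On the second, $r^2D\ge c_0r^{6/5}$. By (7), each has $\mathsf Q$-probability at most $e^{Cr-c_0r^{6/5}}$.

Outside these events, suppose that $d_+\le\varepsilon_0^2r^{-4/5}$; the other sign is symmetric. The pulse has integral $r^{-4/5}$, so $|u_\tau-e_1|\le\varepsilon_0$ for some $\tau\in[t-\delta,t]$. Hence $g(R_t)\ge1/2$.

Under $\mathsf Q$, given such a path $R$, the variable $\tilde p_t^1$ is Gaussian with variance $s_1+qt$ and mean

$$r\int\varphi_\tau u^1_\tau(s_1+q\tau)\,d\tau\ge c_0r.$$

So $p_t^1<2$ has conditional probability at most $e^{-c_0r^2}$. This proves (10).

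### 4) Both modes carry weight

Let $\Theta=\operatorname{diag}(-1,-1,1,\dots,1)$ act on poses by $\Theta(R,p)=(\Theta R,\Theta p)$. This action preserves the dynamics and the law of $p_0$. Moreover, $\vartheta(x)=(h(\Theta x)-h(x))/\sigma_W$ is bounded. The law of $(\Theta X,Z)$ therefore has density

$$L=L_0\exp\Big(\int\vartheta(X)\cdot dW-\frac12\int|\vartheta(X)|^2d\tau\Big)$$

with respect to that of $(X,Z)$, where $L_0$ is a bounded ratio of prior densities. Under $\mathsf Q$, given $X$, the stochastic integral is Gaussian with mean $O(r)$ and bounded variance. Thus $\mathsf E_{\mathsf Q}L^2\le e^{Cr}$.

Put $w_\pm=\pi_t(\pm p^1>0)$. By the definition of $L$,

$$w_\mp=\mathsf E[L1_{\{\pm p_t^1>0\}}\mid\mathcal Z_t]\le\big(w_\pm\,\mathsf E[L^2\mid\mathcal Z_t]\big)^{1/2}.$$

One of the two weights is at least $1/2$, so $w_+w_-\ge1/(8\,\mathsf E[L^2\mid\mathcal Z_t])$.

Write the covariance as $\frac12\iint(g(x)-g(x'))(f(x)-f(x'))\,d\pi_t\,d\pi_t$. The integrand vanishes when both points lie in the same set $A_\pm$, and is at least $2$ when they lie in opposite sets. Hence $\mathrm{Cov}_t(g,f)\ge2w_+w_--C\pi_t(N)$. Markov's inequality and (10) yield

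$$\mathsf Q\big(\mathrm{Cov}_t(g,f)\ge e^{-Cr}\big)\to1.\tag{11}$$

### 5) The slab

Given $R$, decompose $\Xi=\Xi'+\beta\tilde p_t^1$, with $\Xi'$ independent of $\tilde p_t^1$. The coefficient $\beta$ is bounded, and $\tilde p_t^1$ is bounded when $X_t\in S$.

For $\tau\le\tau'$, the covariance of $\tilde p^1$ conditioned on its endpoint is

$$\frac{(s_1+q\tau)\,q(t-\tau')}{s_1+qt}.$$

This kernel and the kernels $\Gamma_{s_i}$, $i\ge2$, all lie pointwise between $0$ and $\Gamma_{\bar s}$. Since $\sum_i|u_\tau^iu_{\tau'}^i|\le1$, the variance of $\Xi'$ is at most $\langle\varphi,\Gamma_{\bar s}\varphi\rangle$. Taking $c=\bar\kappa_t$ and using (6),

$$\mathsf E[\xi^c1_S(X_t)]\le\exp\Big(\frac{c^2r^2}2\langle\varphi,(I+\Gamma_{\bar s})\varphi\rangle-cM+Cr\Big)=e^{o(M)}.$$

Consequently,

$$\mathsf Q\big(\xi^{\bar\kappa_t-1}\pi_t(S)\le e^{\eta M}\big)\to1.\tag{12}$$

Let $E$ be the intersection of $\{|\log\xi-M|\le2\eta M\}$ with the events in (11) and (12). For large $r$, $\mathsf Q(E)\ge1/2$ by (9), (11) and (12). Hence

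$$\mathsf P(E)=\mathsf E\xi\cdot\mathsf E_{\mathsf Q}[\xi^{-1}1_E]\ge\tfrac12e^{-Cr-(1+2\eta)M}.$$

Since $r=o(M)$, all three assertions hold with a fixed multiple of $\eta$ in place of $\eta$. As $\eta$ is arbitrary, this suffices. ∎

## APPENDIX D: PROOF OF PROPOSITION 2

The proof replaces the model by one in which only finitely many ranges $|p_{t_j}|$ are observed, and then applies Lemma 1. Choose

$$\max\{\kappa_t,3/2\}<\kappa<\kappa',\qquad b'>1,\qquad\kappa'b'<c'<c,$$

and put $\theta=(c'-\kappa'b')/(c'-b')$.

Call two equivalent finite measures *$\alpha$-close* if the density of each with respect to the other lies in $L^\alpha$ of that other measure. Put $\lambda=1-1/\alpha$. By Hölder's inequality, if (4) holds with exponents $(b',c')$ for one measure, it holds with $(\lambda b',c'/\lambda)$ for the other.

Fix $\alpha$ so that $\lambda^4b'>1$ and $c'/\lambda^4\le c$. It suffices to prove (4), with exponents $(b',c')$, after four $\alpha$-close changes of measure.

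### 1) Reduction to ranges

*First change.* Make $R_0$ uniform and set $v=0$, keeping the law of $Z$ given $X$. Given $R$, the removal of $v$ is a Cameron–Martin shift of bounded norm. The two laws are therefore $\alpha$-close.

*Second change.* For a large integer $k$, set

$$\Delta=t/k,\qquad t_j=j\Delta,\qquad I_j=[t_{j-1},t_j-\Delta^2],\qquad\Delta'=\Delta-\Delta^2,$$

and let $\hat p=\sum_jp_{t_j}1_{I_j}$. Replace the drift of $Y$ by $R^T\hat p$, and the drift of the other channels by zero. Given $X$, this is a shift whose squared norm is at most $C+2\int|p-\hat p|^2$. Both relevant moments of order $\alpha$ are thus bounded by

$$C\,\mathsf E\exp\Big(\alpha^2\int|p-\hat p|^2d\tau\Big).$$

This is finite for large $k$, because $p-\hat p$ is a centered Gaussian element of $L^2$ whose covariance has trace tending to zero. Fix such a $k$, also satisfying $\kappa_t(1+qt\Delta)^2\le\kappa$.

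*Third change.* Make $R|_{I_1},\dots,R|_{I_k},R_t$ independent, with each block started from the uniform law and $R_t$ uniform. The density of this change is a product of heat kernels on $SO(d)$ across the gaps. It is bounded above and away from zero.

Now $R_t$ is independent of $(p,Z)$. By rotational invariance, the observation on $I_j$ depends on $p$ only through $|p_{t_j}|$.

Put $x_j=\sqrt{\Delta'}\,p_{t_j}$, and let $x^i\in\mathbb R^k$ collect the $i$th coordinates of $x_1,\dots,x_k$. Its covariance is $C_i(j,l)=\Delta'\Gamma_{s_i}(t_j,t_l)$. Set $A_i=I+C_i^{-1}$, and let $\mathsf W$ be the law of pure-noise observations. The law of $(Z,x)$ is proportional to

$$\exp\Big(-\frac12\sum_i\langle x^i,A_ix^i\rangle+\sum_j\Psi_j(|x_j|)\Big)\,dx\,d\mathsf W,\tag{13}$$

where

$$\Psi_j(\rho)=\log\mathsf E_u\exp\Big(\frac\rho{\sqrt{\Delta'}}\int_{I_j}u\cdot dY\Big).$$

The expectation is over an independent stationary spherical Brownian motion $u$, distributed as $R^Te_1$. Almost surely, $\Psi_j$ is finite, smooth, convex and even, and $\Psi_j(0)=0$.

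The matrix $C_i$ differs in operator norm by at most $qt\Delta$ from the compression of $\Gamma_{s_i}$ to the orthonormal family $1_{I_j}/\sqrt{\Delta'}$. By (6) and the choice of $k$,

$$I+C_1\le\kappa(I+C_2).\tag{14}$$

### 2) The slope of the likelihood

We claim that for each $\eta\in(0,1)$ there is a variable $\zeta_j\ge0$, depending only on the increments of $Y$ in $I_j$, such that

$$0\le\Psi_j'(\rho)\le\zeta_j+\eta\rho\quad(\rho\ge0),\qquad\mathsf E_{\mathsf W}\,e^{(1-\eta)\zeta_j^2/2}<\infty.\tag{15}$$

First we show that $\mathsf E_{\mathsf W}\Psi_j(\rho)=o(\rho^2)$. Divide $I_j$ into $N$ equal pieces and freeze $u$ at the left endpoint of each. The integral of the frozen path is at most the sum of the norms of the $N$ increments of $Y$. For the remainder, use Jensen's inequality. The integrals of its squared norm over the pieces are independent and identically distributed, by the Markov property and rotational invariance. This gives

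$$\mathsf E_{\mathsf W}\Psi_j(\rho)\le\rho\sqrt{dN}+N\log\mathsf E\exp\Big(\frac{\rho^2}{2\Delta'}\int_0^{\Delta'/N}|u_\tau-u_0|^2d\tau\Big).$$

Take $N=\lceil\varepsilon\rho^2\rceil$. The exponent is bounded by $2/\varepsilon$ and tends to zero almost surely as $\rho\to\infty$. Hence $\limsup\rho^{-2}\mathsf E_{\mathsf W}\Psi_j(\rho)\le\sqrt{d\varepsilon}$ for every $\varepsilon>0$.

Next, $\Psi_j(l)/l$ is $1$-Lipschitz along Cameron–Martin directions. Gaussian concentration [12, Sec. 4.5] states that such a functional exceeds its mean by $z>0$ with probability at most $2e^{-z^2/2}$. Its mean is at most $C_\varepsilon+\varepsilon l/2$. A union bound shows that

$$\zeta^0=\sup_{l=1,2,\dots}\big(\Psi_j(l)/l-\varepsilon l\big)$$

satisfies $\mathsf W(\zeta^0>C_\varepsilon+z)\le C_\varepsilon'e^{-z^2/2}$.

Finally, choose an integer $l\in(\rho/\sqrt\varepsilon,\ \rho/\sqrt\varepsilon+1]$. By convexity and $\Psi_j\ge0$,

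$$\Psi_j'(\rho)\le\frac{\Psi_j(l)}{l-\rho}\le\frac{\zeta^0+\varepsilon+\sqrt\varepsilon\,\rho}{1-\sqrt\varepsilon}.$$

For small $\varepsilon$, this proves (15) with $\zeta_j=(\zeta^0+\varepsilon)/(1-\sqrt\varepsilon)$.

*Fourth change.* In (13), replace $\Psi_j$ by the convex function

$$\tilde\Psi_j(\rho)=\int_0^\rho\min(\Psi_j',\zeta_j).$$

The ratio of the old density to the new one lies between $1$ and $e^{\eta|x|^2/2}$. Since $x$ is Gaussian under (13), the measures are $\alpha$-close for small $\eta$.

Up to a constant, the new measure is $e^{-J}dx\,d\nu$, where $d\nu=e^{|\zeta|^2/2}d\mathsf W$ and

$$J=\frac12\sum_i\langle x^i,A_ix^i\rangle-\sum_j\tilde\Psi_j(|x_j|)+\frac12|\zeta|^2.$$

Because $0\le\tilde\Psi_j'\le\zeta_j$,

$$J\ge\frac12\sum_i\langle x^i,C_i^{-1}x^i\rangle+\frac12\sum_j(|x_j|-\zeta_j)^2\ge c_1(|x|^2+|\zeta|^2),$$

with $c_1>0$ independent of $\eta$. Also $|\nabla J|\le C(|x|+|\zeta|)\le C\sqrt J$. Conditions (a) and (b) of Lemma 1 follow. Taking $\eta\le2\theta c_1$ in (15) gives $\iint e^{-\theta J}<\infty$.

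### 3) Connecting the sublevel sets

We verify condition (c) with $A=0$. Start from $x$ with $J(x)\le M$, and let $\rho_j=|x_j|$.

*Alignment.* With the radii fixed, the only variable part of $J$ is

$$\frac1{2\Delta'}\Big(x_1^T(\Sigma+q\Delta I)^{-1}x_1+\frac1{q\Delta}\sum_{j<k}|x_{j+1}-x_j|^2\Big).$$

Write $x_j=\rho_j\omega_j$ with unit vectors $\omega_j$. For $j=1,\dots,k-1$ in turn, rotate $\omega_{j+1},\dots,\omega_k$ together, moving $\omega_{j+1}$ along a shortest arc to $\omega_j$. Then move the common direction along a shortest arc to the nearer of $\pm e_1$. None of these motions increases $J$.

*Reversal.* Put $w_j=\tilde\Psi_j'(\rho_j)\in[0,\zeta_j]$ and

$$Q=|\zeta|^2+2\sum_j\big(w_j\rho_j-\tilde\Psi_j(\rho_j)\big).$$

By convexity, $Q\ge|\zeta|^2\ge|w|^2$. For $i=1,2$, define

$$J_i(r)=\tfrac12\langle r,A_ir\rangle-\langle w,r\rangle+\tfrac12Q.$$

Then $J_1\le J_2$ and $J_1(\rho)\le M$. Consider a configuration with radii $r\in\mathbb R_+^k$ and a common direction. Since $\tilde\Psi_j$ lies above its tangent at $\rho_j$, we have $J\le J_1(r)$ if the direction is $\pm e_1$, and $J\le J_2(r)$ if it lies in the span of $e_1,e_2$.

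Each $A_i$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative [13, Ch. 6]. Hence the minimizer $r_i=A_i^{-1}w$ of $J_i$ lies in $\mathbb R_+^k$. Moreover,

$$2J_i(r_i)=Q-|w|^2+\langle w,(I+C_i)^{-1}w\rangle.$$

By (14), $J_2(r_2)\le\kappa J_1(r_1)\le\kappa M$.

Move the radii linearly from $\rho$ to $r_2$. If the direction is $-e_1$, turn it through $e_2$ to $e_1$. Then move the radii linearly to $r_1$. By convexity of $J_1$, the whole path lies in $\{J\le\kappa M\}$.

*Joining two endpoints.* Apply the same construction to a second point of $\{J\le M\}$, obtaining $w'$, $J_1'$ and $r_1'$. Write $|z|_*^2=\langle z,A_1^{-1}z\rangle\le|z|^2$. Vectors with nonnegative entries have nonnegative inner product for this norm. Therefore

$$|\zeta-w|_*^2\le|\zeta|_*^2-|w|_*^2\le Q-|w|_*^2=2J_1(r_1)\le2M.$$

The same holds for $w'$, and so

$$|w-w'|_*^2\le|\zeta-w|_*^2+|\zeta-w'|_*^2\le4M.$$

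On the half of the segment $[r_1,r_1']$ adjacent to $r_1$,

$$J_1\le J_1(r_1)+\tfrac18|w-w'|_*^2\le\tfrac32M\le\kappa M.$$

On the other half, use $J_1'$. This proves condition (c).

### 4) Conclusion

Under the final measure, $R_t$ is uniform and independent of $(Z,x)$. The $L^{c'}$ Poincaré inequality on $SO(d)$ controls the difference between $F$ and its average over $R_t$. That average is a function of $Z$ and $p_t=x_k/\sqrt{\Delta'}$. Lemma 1 on $\mathbb R^{kd}$ applies to it, and gives (4) with exponents $(b',c')$. Reversing the four changes completes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 2

Let $c>\max\{\kappa_t,3/2\}$ and $a=c/(c-1)$. Since $h(X_t)$ has all moments, Proposition 2 gives

$$|\mathsf E\,\mathrm{Cov}_t(h_j,F)|\le C\|\nabla F\|_c.$$

By the Hahn–Banach theorem and $L^c$ duality, there is a gain with $\|\mathsf K\|_a<\infty$ such that

$$\mathsf E\,\pi_t(\mathsf K_j\cdot F)=\sigma_W^{-2}\,\mathsf E\,\mathrm{Cov}_t(h_j,F)$$

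for all such $F$. Taking $F=1_{E_1}f_1$ shows that this gain is exact.

*Part 1.* If $\kappa_t<2$, take $c=2$ and choose the representative in the closed span of the gradients $\nabla F$. Along a subsequence, the approximating gradients converge in $L^2(\pi_t)$ almost surely. The representative is therefore the FPF gain, and its second moment is finite.

*Part 2.* Take $c>\kappa_t\ge2$, so that $1<a<2$. The truncated gain $\mathsf K1_{\{|\mathsf K|\le A\}}$ has residual at most $CA^{1-a}$ and second moment at most $CA^{2-a}$. Hence

$$\mathcal E_t(\epsilon)\le C\epsilon^{-(2-a)/(a-1)}=C\epsilon^{-(c-2)}.$$

Let $c$ decrease to $\kappa_t$.

*Part 3.* Suppose that $\operatorname{res}(\mathsf K)\le\epsilon$. Define $M$ by $\epsilon=e^{-(1+3\eta)M}$, and take $E$ from Proposition 1. Then $\epsilon=o(\mathsf P(E)e^{-\eta M})$. Since $g$ is a linear combination of the coordinates of $h$, for small $\epsilon$ we obtain

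$$c_0\,\mathsf P(E)e^{-\eta M}\le\mathsf E\big[1_E\,|\pi_t(\mathsf K\cdot f)|\big]\le\|\mathsf K\|_2\Big(\mathsf P(E)\,e^{-(\bar\kappa_t-1-\eta)M}\Big)^{1/2}.$$

It follows that

$$\|\mathsf K\|_2^2\ge c_0e^{(\bar\kappa_t-2-4\eta)M}=c_0\,\epsilon^{-(\bar\kappa_t-2-4\eta)/(1+3\eta)}.$$

Since $\eta$ is arbitrary, this is the claimed bound. An exact gain satisfies it for every small $\epsilon$, so its second moment is infinite. ∎
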